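\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A subdifferential characterization via concave supports of optimal order and applications to DC optimization on Hadamard manifolds}
\author{Claude}
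\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a Hadamard manifold, the lower model $\langle s,\log_qp\rangle$ attached to a subgradient $s$ is in general not concave. Ferreira, Gon\c{c}alves, Louzeiro, N\'emeth and Zhu characterized the subdifferential by a concave model built from a Busemann function, which differs from the classical one by an error of order $d^2(p,q)$. Under the same hypotheses, we give a characterization by an explicit, globally concave and Lipschitz model whose error is at most $\frac13\kappa\|s\|d^3(p,q)$, where $-\kappa$ bounds the curvature from below on the ball of center $q$ and radius $d(p,q)$. This model belongs to a family that has the Busemann model as a limit. The cubic order is optimal whenever $s$ lies in a negatively curved plane, and on hyperbolic spaces the model is optimal at every radius up to an absolute constant. The resulting difference-of-convex (DC) algorithm has convex subproblems and a local rate given by the Euclidean formula, whereas the Busemann DC algorithm can be locally slower by an arbitrarily large factor.
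\end{abstract}

\section{Introduction}
A subgradient $s$ of a convex function $f$ at a point $q$ of a Hadamard manifold provides the lower bound $f(q)+\langle s,\log_qp\rangle$ for $f(p)$; see \cite{Udriste}. No better bound follows from $f(q)$ and $s$ alone \cite[Proposition~35]{CB}. In Euclidean space this bound is also affine, so it can be subtracted from a convex function without destroying convexity. Many algorithms rely on both properties, and curvature destroys the second one \cite{Kristaly}. In particular, the Riemannian difference-of-convex algorithm (DCA) of \cite{Bergmann} may have nonconvex subproblems. A variant with an added quadratic term is studied in \cite{ZhouUribe}.

Busemann functions have become the usual replacement for affine functions in this setting. They lead to notions of conjugacy \cite{Bento23,Hirai} and to new subdifferentials \cite{Bento26,CK,DiazMillan,Goodwin}, which in general differ from the classical one. The work closest to ours is that of Ferreira, Gon\c{c}alves, Louzeiro, N\'emeth and Zhu \cite{FGLNZ}. Its main theorem states that the classical subdifferential of a $\sigma$-strongly convex function, $\sigma\ge0$, satisfies
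\begin{equation}\label{eq:source}
\partial f(q)=\bigl\{s\in T_q\M:~f(p)\ge f(q)-\|s\|B_{q,s}(p)+\tfrac\sigma2d^2(p,q),~\forall p\in\M\bigr\},
\end{equation}
where $B_{q,s}$ is the Busemann function of the ray leaving $q$ in the direction $s$. The support $-\|s\|B_{q,s}$ is concave, and this yields a Busemann DCA (B-DCA) with convex subproblems. Concavity is obtained at the expense of accuracy. In constant curvature $-\kappa$, and in directions orthogonal to $s$, the Busemann support lies about $\frac12\sqrt\kappa\,\|s\|d^2(p,q)$ below $\langle s,\log_qp\rangle$. This loss has the same order as the strong convexity term in \eqref{eq:source}, and outweighs it when $\sqrt\kappa\,\|s\|>\sigma$.

We determine how much accuracy has to be given up in exchange for concavity. For a unit vector $v\in T_q\M$ and $r=d(p,q)$, the simplest of our functions is
\begin{equation}\label{eq:simple}
A^1_{q,v}(p)=\frac{d^2(p,\exp_q(rv))}{2r}-r+\omega(r),
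\end{equation}
where $\omega$ is an explicit scalar function. Theorem~\ref{th:main} shows that it is convex on every Hadamard manifold, that it can replace the Busemann function in \eqref{eq:source}, and that its error is at most $\frac13\kappa r^3$. Neither the dimension nor the derivatives of the curvature enter this bound. The function \eqref{eq:simple} belongs to a family $A^\eps_{q,v}$, $0<\eps\le1$, whose members all have cubic error and stay within $\eps r$ of $B_{q,v}$. Theorem~\ref{th:lower} gives lower bounds of the same order for all concave supports, and Proposition~\ref{pr:rigid} shows that the allowance $\eps r$ cannot be reduced to $o(r)$. Theorem~\ref{th:instance} constructs, less explicitly, a support that is nearly optimal at all radii for any given manifold, point and direction. Finally, Theorem~\ref{th:local} shows that the new supports remove the curvature term that slows down B-DCA near a solution.

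The idea of measuring distances to a point $\exp_q(rv)$ that moves with $p$ is due to Jost and Karcher \cite{JK}. Their \emph{almost linear functions} are formed from the squared distances to the two points $\exp_q(\pm rv)$ and have Hessians of order $\kappa r$ on small balls. Adding a multiple of $r^3$ therefore makes them convex near $q$. A characterization such as \eqref{eq:source} calls for convexity on the whole manifold, whose curvature may be unbounded below. We obtain it by using only one of the two points: the first term of \eqref{eq:simple} turns out to be convex with no lower curvature bound at all.

Section~\ref{sec:basic} collects the tools from comparison geometry and convex analysis. Section~\ref{sec:sliding} introduces the functions $A^\eps_{q,v}$, proves their convexity and gives examples. Section~\ref{sec:char} contains the characterization and the optimality results. Section~\ref{sec:dc} treats DC optimization, and Section~\ref{sec:concl} lists what remains open. One auxiliary proof is placed in the Appendix.

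\subsection{Notation}
The letter $\M$ stands for a finite-dimensional Hadamard manifold with distance $d$, sectional curvature $K$ and curvature tensor $R$, so that $K(v,w)=\langle R(v,w)w,v\rangle$ for orthonormal $v,w$. We write $\log_q=\exp_q^{-1}$ and $\overline\R=\R\cup\{+\infty\}$. The open and closed balls are $\Ball(q,t)$ and $\Ball[q,t]$. The hyperbolic space of curvature $-\kappa$ is $\mathbb H^n_\kappa$, and $\|v\wedge w\|$ is the area of the parallelogram spanned by $v$ and $w$. Convexity always means geodesic convexity.

\section{Basic facts about Hadamard manifolds}\label{sec:basic}
We use the following classical facts, for which we refer to \cite{BGS,BH,Sakai}. Balls are convex, $d^2$ is smooth on $\M\times\M$, and the gradient of $\frac12d^2(\cdot,x)$ at $y$ is $-\log_yx$. Furthermore:
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Each map $\log_y\colon\M\to T_y\M$ is $1$-Lipschitz.
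\item\label{F2} The operator $N_x(y):=\Hess\bigl(\frac12d^2(\cdot,x)\bigr)(y)-{\rm I}$ is positive semidefinite and annihilates $\log_yx$. If $K\ge-\kappa$ along the segment from $x$ to $y$ and $a=\sqrt\kappa\,d(x,y)$, then $\|N_x(y)\|\le a\coth a-1\le a^2/3$. On $\mathbb H^n_\kappa$, it acts on $(\log_yx)^\perp$ as multiplication by $a\coth a-1$.
\item\label{F3} Let $c_0,c_1$ be geodesics, let $\eta\colon[0,1]\to\M$ be the geodesic from $c_0(0)$ to $c_1(0)$, and let $P$ be parallel transport along $\eta$ back to $c_0(0)$. Put $\Delta=Pc_1'(0)-c_0'(0)$ and $\mathcal E(\tau)=\frac12d^2(c_0(\tau),c_1(\tau))$. If $J$ is the Jacobi field along $\eta$ with end values $c_0'(0)$ and $c_1'(0)$, then
\[
\mathcal E'(0)=\langle\eta'(0),\Delta\rangle,\qquad
\mathcal E''(0)=\int_0^1\bigl(\|J'\|^2-\langle R(J,\eta')\eta',J\rangle\bigr)\ge\int_0^1\|J'\|^2\ge\|\Delta\|^2 .
\]
\item\label{F4} For a unit vector $v\in T_q\M$, the quantity $d(p,\exp_q(tv))-t$ decreases to a limit $B_{q,v}(p)$ as $t\to\infty$. The \emph{Busemann function} $B=B_{q,v}$ is convex and $C^1$. It satisfies $B(q)=0$, $\|\grad B\|\equiv1$ and $B(\exp_p(-\tau\grad B(p)))=B(p)-\tau$.
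\end{enumerate}

The first two facts combine into an estimate along the sides of a triangle.

\begin{lemma}\label{le:area}
Suppose that $K\ge-\kappa$ on a convex set containing $x,a,b$. Let $\eta\colon[0,1]\to\M$ be the geodesic from $a$ to $b$, and let $\Pi$ be the product of the lengths of any two of the three sides of the triangle $xab$. Then, at each point $y=\eta(\tau)$,
\[
\|N_x(y)\eta'\|\le\tfrac\kappa3\,d(x,y)\,\Pi,\qquad \langle N_x(y)\eta',\eta'\rangle\le\tfrac\kappa3\,\Pi^2 .
\]
\end{lemma}
\begin{proof}
We have $\eta'(\tau)=\log_yb-\log_ya$, and $\log_ya$ is a multiple of $\eta'(\tau)$. Hence $\|\log_yx\wedge\eta'\|$ is twice the area of the Euclidean triangle with vertices $\log_yx$, $\log_ya$, $\log_yb$. By \ref{F1}, it is at most $\Pi$. For $y\neq x$, the component of $\eta'$ orthogonal to $\log_yx$ thus has norm at most $\Pi/d(x,y)$, and \ref{F2} gives both bounds. For $y=x$ we have $N_x(y)=0$.
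\end{proof}

\subsection{Convex functions and their subdifferentials}
A function $f\colon\M\to\overline\R$ is \emph{$\sigma$-strongly convex}, $\sigma\ge0$, if every geodesic $\eta\colon[0,1]\to\M$ satisfies
\[
f(\eta(\tau))\le(1-\tau)f(\eta(0))+\tau f(\eta(1))-\tfrac\sigma2\tau(1-\tau)d^2(\eta(0),\eta(1)),\qquad 0<\tau<1 .
\]
For $q\in\dom f$, the \emph{subdifferential} $\partial f(q)$ consists of the vectors $s\in T_q\M$ with $f\ge f(q)+\langle s,\log_q\cdot\rangle$. On $\inte\dom f$, a convex function is locally Lipschitz, and $\partial f$ is nonempty, locally bounded and has closed graph; see \cite{Udriste} and \cite[Proposition~2.5]{WLWY}. In particular, differentiable convex functions are $C^1$. We need three more elementary observations. The second is the support criterion described in \cite{Wu}.

\begin{lemma}\label{le:convex}
\begin{enumerate}[(i)]
\item Let $f$ be $\sigma$-strongly convex and $q\in\dom f$. If $f(\exp_qy)\ge f(q)+\langle s,y\rangle-o(\|y\|)$ as $y\to0$, then $f(p)\ge f(q)+\langle s,\log_qp\rangle+\frac\sigma2d^2(p,q)$ for all $p$.
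\item A continuous $\varphi\colon\R\to\R$ is convex if, near each $\tau_0$, there is a $C^2$ function $\tilde\varphi\le\varphi$ with $\tilde\varphi(\tau_0)=\varphi(\tau_0)$ and $\tilde\varphi''(\tau_0)\ge0$.
\item If $u\colon\M\to\R$ is convex and $\limsup_{d(p,q)\to\infty}u(p)/d(p,q)\le L$, then $u$ is $L$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $p\in\dom f$ we have $\tau\langle s,\log_qp\rangle-o(\tau)\le\tau(f(p)-f(q))-\frac\sigma2\tau(1-\tau)d^2(p,q)$. Divide by $\tau$ and let $\tau\downarrow0$.

(ii) Otherwise, for some $a>0$ and some affine function $l$, the function $\varphi+a\tau^2-l$ has a local maximum at a point $\tau_0$. So does $\tilde\varphi+a\tau^2-l$, whose second derivative there is positive. This is impossible.

(iii) Along a unit-speed geodesic $c$, every difference quotient of the convex function $u\circ c$ is at most $\lim_{\tau\to\infty}u(c(\tau))/\tau\le L$.
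\end{proof}

\section{Sliding Busemann functions on Hadamard manifolds}\label{sec:sliding}
In this section we fix $q\in\M$ and a unit vector $v\in T_q\M$, and abbreviate
\[
\gamma(t)=\exp_q(tv),\qquad r=r(p)=d(p,q),\qquad \ell(p)=\langle v,\log_qp\rangle,\qquad B=B_{q,v}.
\]
The construction starts from the smooth function
\begin{equation}\label{eq:F}
F(p,t):=\frac{d^2(p,\gamma(t))-r^2-t^2}{2t},\qquad p\in\M,\quad t>0 .
\end{equation}
Sending $t$ to infinity produces $B$. We instead let $\gamma(t)$ slide along the ray in proportion to $r$.

\begin{definition}\label{def:A}
A \emph{curvature profile} at $q$ is a continuous nondecreasing function $\kappa\colon[0,\infty)\to[0,\infty)$ such that $K\ge-\kappa(t)$ on $\Ball[q,t]$ for every $t$. Given a profile, put
\[
\omega(t):=\int_0^t\min\bigl\{1,\tfrac12\kappa(\tau)\tau^2\bigr\}\,d\tau .
\]
For $\eps\in(0,1]$, the \emph{sliding Busemann function} $A^\eps_{q,v}$ is defined by $A^\eps_{q,v}(q):=0$ and
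\[
A^\eps_{q,v}(p):=F(p,r/\eps)+\eps^2\omega(r/\eps),\qquad p\ne q .
\]
For $s\neq0$, the symbols $A^\eps_{q,s}$ and $B_{q,s}$ refer to the unit vector $s/\|s\|$. For $s=0$, the products $\|s\|A^\eps_{q,s}$ and $\|s\|B_{q,s}$ are zero.
\end{definition}

A profile always exists. The smallest one is the maximum of $-K$ over the compact ball $\Ball[q,t]$, understood as zero if $\dim\M=1$. When the curvature is bounded below, a constant profile can be used.

The next lemma places $F$ between the classical model and the Busemann model. The monotonicity and the inequality $F\le B$ appear, in different notation, in \cite[Lemma~2]{CK}.

\begin{lemma}\label{le:F}
The function $F(p,\cdot)$ is nondecreasing, and
\begin{equation}\label{eq:sandwich}
-\ell(p)\le F(p,t)\le B(p)\le F(p,t)+\frac{r^2}{2t}.
\end{equation}
If $t\ge r$, then also $F(p,t)+\ell(p)\le\frac16\kappa(t)r^2t$.
\end{lemma}
\begin{proof}
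Let $\chi(\tau)=\frac12\bigl(d^2(p,\gamma(\tau))-r^2-\tau^2\bigr)$. Then $\chi(0)=0$, $\chi'(0)=-\ell(p)$ and $\chi''=\langle N_p(\gamma)\gamma',\gamma'\rangle\ge0$. Hence $F(p,t)=\chi(t)/t$ is nondecreasing and at least $-\ell(p)$.

The number $b_t=d(p,\gamma(t))-t$ satisfies $|b_t|\le r$ and $F(p,t)=b_t+(b_t^2-r^2)/(2t)$. Thus $F(p,t)\to B(p)$ as $t\to\infty$, and $B(p)\le b_t\le F(p,t)+r^2/(2t)$. This proves \eqref{eq:sandwich}.

If $t\ge r$, we apply Lemma~\ref{le:area} in $\Ball[q,t]$ with $x=p$, $a=q$, $b=\gamma(t)$ and $\Pi=rt$. It gives $\chi''\le\kappa(t)r^2/3$ on $[0,t]$, and two integrations yield the last claim.
\end{proof}

The central estimate comes next. It refines the Euclidean fact that the perspective function $\|x\|^2/t$ is jointly convex in $(x,t)$.

\begin{lemma}\label{le:W}
Let $W=F(\cdot,r(\cdot)/\eps)$, $p\ne q$ and $t=r(p)/\eps$. Let $c$ be a geodesic with $c(0)=p$ and $c'(0)=\alpha\grad r(p)+w$, where $w\perp\grad r(p)$, and put $\nu:=r(p)\,(r\circ c)''(0)$. Then
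\begin{equation}\label{eq:nu}
0\le\nu\le\bigl(1+\tfrac13\kappa(t)t^2\bigr)\|w\|^2,
\end{equation}
and there is $e\in T_p\M$ such that
\begin{equation}\label{eq:W}
t\,(W\circ c)''(0)\ge\|w-\alpha e\|^2-\nu,\qquad \|e\|\le\tfrac13\kappa(t)t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Differentiating $\frac12r^2$ twice along $c$ gives $\nu=\|w\|^2+\langle N_q(p)w,w\rangle$. Since $r\le t$, \eqref{eq:nu} follows from \ref{F2}.

Consider the function of two independent variables
\[
\Psi(x,\tau):=\frac{d^2(x,\gamma(\tau))}{2\tau}=F(x,\tau)+\frac{r(x)^2}{2\tau}+\frac\tau2 .
\]
Then $W=\Psi(\cdot,r/\eps)-(1+\eps^2)r/(2\eps)$, and the monotonicity of $F$ gives $\partial_\tau\Psi(p,t)\ge(1-\eps^2)/2$. Put $\beta=\alpha/\eps$ and $\psi(\tau)=\Psi(c(\tau),t+\beta\tau)$. Since $(r\circ c)''(0)\ge0$, the chain rule yields
\begin{equation}\label{eq:chain}
(W\circ c)''(0)=\psi''(0)+\Bigl(\partial_\tau\Psi(p,t)-\frac{1+\eps^2}{2}\Bigr)\frac{(r\circ c)''(0)}{\eps}\ge\psi''(0)-\frac\nu t .
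\end{equation}

We apply \ref{F3} to $c_0=c$ and $c_1(\tau)=\gamma(t+\beta\tau)$. Thus $\eta$ joins $p$ to $z:=\gamma(t)$, and we write $\xi=\eta'(0)$. From $\psi(\tau)=\mathcal E(\tau)/(t+\beta\tau)$ and $\mathcal E(0)=\frac12\|\xi\|^2$ we get
\begin{equation}\label{eq:persp}
t\,\psi''(0)=\mathcal E''(0)-\frac{2\beta}t\mathcal E'(0)+\frac{2\beta^2}{t^2}\mathcal E(0)\ge\Bigl\|\Delta-\frac\beta t\,\xi\Bigr\|^2 .
\end{equation}
Let $X=\grad\frac12r^2$, so that $X(p)=r\grad r(p)$ and $X(z)=t\gamma'(t)$. Because $\beta/t=\alpha/r$,
\[
\Delta-\frac\beta t\,\xi=\alpha e-w,\qquad\text{where}\quad e:=\frac{PX(z)-X(p)-\xi}{r}.
\]
Together with \eqref{eq:chain} and \eqref{eq:persp}, this proves the first inequality in \eqref{eq:W}.

The covariant derivative of $X$ along $\eta$ is $\eta'+N_q(\eta)\eta'$. Hence $re$ is the integral over $[0,1]$ of the parallel translates of $N_q(\eta)\eta'$ to $p$. The segment $\eta$ lies in $\Ball[q,t]$, so Lemma~\ref{le:area} with $x=q$ and $\Pi=rt$ gives $r\|e\|\le\frac13\kappa(t)\,t\cdot rt$.
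\end{proof}

We can now establish the properties of the sliding Busemann functions.

\begin{proposition}\label{pr:A}
For every $\eps\in(0,1]$, the function $A=A^\eps_{q,v}$ is convex, $C^1$ and $(1+\eps)$-Lipschitz on $\M$. Moreover,
\begin{equation}\label{eq:Abounds}
0\le A+\ell\le\frac{\kappa(r/\eps)}{3\eps}\,r^3,\qquad\qquad -\frac\eps2\,r\le A-B\le\eps r .
\end{equation}
\end{proposition}
\begin{proof}
We have $0\le\omega(t)\le\min\{t,\kappa(t)t^3/6\}$, so \eqref{eq:Abounds} follows from Lemma~\ref{le:F} with $t=r/\eps$. In particular, $A$ is differentiable at $q$, with gradient $-v$. It is differentiable elsewhere because $\omega$ is $C^1$.

To prove convexity, we verify the criterion of Lemma~\ref{le:convex}(ii) along a geodesic $c$ at the point $p=c(0)$. If $p=q$, the linear function $-\ell\circ c$ touches $A\circ c$ from below. Suppose that $p\neq q$, and keep the notation of Lemma~\ref{le:W}. Let $\tilde\omega$ be a smooth function that touches $\omega$ from below at $t$. Then $\tilde A:=W+\eps^2\tilde\omega(r/\eps)$ touches $A$ from below at $p$, and \eqref{eq:W} gives
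\begin{equation}\label{eq:total}
t\,(\tilde A\circ c)''(0)\ge\|w-\alpha e\|^2-\bigl(1-\tilde\omega'(t)\bigr)\nu+t\,\tilde\omega''(t)\,\alpha^2 .
\end{equation}
Put $\mu=\frac12\kappa(t)t^2$. If $\mu\ge1$, we take for $\tilde\omega$ the tangent line of the convex function $\omega$ at $t$. Its slope is $1$, so the right-hand side of \eqref{eq:total} equals $\|w-\alpha e\|^2\ge0$.

If $\mu<1$, we take $\tilde\omega(\tau)=\omega(t)+\kappa(t)(\tau^3-t^3)/6$. Near $t$, the difference $\omega'(\tau)-\tilde\omega'(\tau)=\frac12(\kappa(\tau)-\kappa(t))\tau^2$ is nonpositive for $\tau<t$ and nonnegative for $\tau>t$. Hence $\tilde\omega\le\omega$ there. Moreover, $\tilde\omega'(t)=\mu$, $t\tilde\omega''(t)=2\mu$ and $\|e\|\le2\mu/3$. By \eqref{eq:nu},
\[
(1-\mu)\nu\le(1-\mu)\bigl(1+\tfrac23\mu\bigr)\|w\|^2\le\bigl(1-\tfrac13\mu\bigr)\|w\|^2 .
\]
The right-hand side of \eqref{eq:total} is therefore at least
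\[
\frac\mu3\|w\|^2-\frac{4\mu}3|\alpha|\,\|w\|+2\mu\alpha^2=\frac\mu3\Bigl[\bigl(\|w\|-2|\alpha|\bigr)^2+2\alpha^2\Bigr]\ge0 .
\]
Thus $A$ is convex. Being differentiable, it is $C^1$. Finally, $A\le B+\eps r\le(1+\eps)r$, and Lemma~\ref{le:convex}(iii) gives the Lipschitz constant.
\end{proof}

For comparison, we record that the error of the Busemann function is quadratic. Busemann functions are known to be $C^2$ \cite{HIH}. We need an expansion that is uniform in $(q,s)$, and we prove it in the Appendix.

\begin{lemma}\label{le:S}
There are positive semidefinite operators $S_{q,s}$ on $T_q\M$, continuous in $(q,s)\in T\M$, such that
\[
\|s\|B_{q,s}(\exp_qy)+\langle s,y\rangle=\tfrac12\langle S_{q,s}y,y\rangle+o(\|y\|^2)\qquad\text{as }y\to0,
\]
uniformly for $(q,s)$ in compact sets. If $s$ and $y$ span a negatively curved plane, then $\langle S_{q,s}y,y\rangle>0$. On $\mathbb H^n_\kappa$, the operator $S_{q,s}$ is $\sqrt\kappa\,\|s\|$ times the orthogonal projection onto $s^\perp$.
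\end{lemma}

\subsection{Examples of sliding Busemann functions}
Evaluating $A^\eps_{q,v}$ takes one exponential and two distances. For a constant profile $\kappa>0$ and $t_0=\sqrt{2/\kappa}$, we have $\omega(t)=\kappa t^3/6$ if $t\le t_0$, and $\omega(t)=t-\frac23t_0$ otherwise.

\begin{example}
If $\M$ is flat, the profile $\kappa\equiv0$ gives $A^\eps_{q,v}=-\ell=B_{q,v}$ for every $\eps$.
\end{example}

\begin{example}
On $\mathbb H^n_\kappa$, let $\theta$ be the angle between $v$ and $\log_qp$. The triangle with vertices $q$, $p$, $\gamma(r)$ is isosceles, and \eqref{eq:simple} becomes
\[
A^1_{q,v}(p)=\frac{2}{\kappa r}\operatorname{arsinh}^2\Bigl(\sinh(\sqrt\kappa\,r)\sin\frac\theta2\Bigr)-r+\omega(r).
\]
\end{example}

\begin{example}
Consider the symmetric positive definite matrices with the metric $\langle U,V\rangle_Y={\rm tr}(Y^{-1}UY^{-1}V)$. By homogeneity it suffices to work at $Y={\rm I}$. For orthonormal $U,V$ we have $K(U,V)=-\frac14\|UV-VU\|_F^2$, and diagonalizing $U$ shows that this is at least $-\frac12$. With the profile $\kappa\equiv\frac12$, $\|V\|_F=1$ and $r=\|{\rm Log}\,X\|_F$, we obtain
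\[
A^1_{{\rm I},V}(X)=\frac1{2r}\bigl\|{\rm Log}\bigl(e^{-rV/2}Xe^{-rV/2}\bigr)\bigr\|_F^2-
\begin{cases}r-r^3/12,& 0<r\le2,\\ 4/3,& r\ge2.\end{cases}
\]
\end{example}

\section{Characterization of the subdifferential via sliding Busemann functions}\label{sec:char}
We now state the main theorem. Since a curvature profile always exists, it applies under exactly the hypotheses of \eqref{eq:source}.

\begin{theorem}\label{th:main}
Let $\M$ be a Hadamard manifold, $f\colon\M\to\overline\R$ a $\sigma$-strongly convex function with $\sigma\ge0$, and $q\in\dom f$. Fix a curvature profile $\kappa$ at $q$ and $\eps\in(0,1]$. Then
\begin{equation}\label{eq:main}
\partial f(q)=\bigl\{s\in T_q\M:~f(p)\ge f(q)-\|s\|A^\eps_{q,s}(p)+\tfrac\sigma2d^2(p,q),~\forall p\in\M\bigr\}.
\end{equation}
For each $s\in T_q\M$, the support $m_s:=-\|s\|A^\eps_{q,s}$ is concave, $C^1$ and $(1+\eps)\|s\|$-Lipschitz on $\M$. For all $p\in\M$, with $r=d(p,q)$, it satisfies
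\begin{gather}
0\le\langle s,\log_qp\rangle-m_s(p)\le\|s\|\min\Bigl\{\frac{\kappa(r/\eps)}{3\eps}\,r^3,\ (2+\eps)r\Bigr\},\label{eq:cubic}\\
\bigl|m_s(p)+\|s\|B_{q,s}(p)\bigr|\le\eps\|s\|r.\label{eq:close}
\end{gather}
\end{theorem}
\begin{proof}
The assertions on $m_s$ are trivial for $s=0$. For $s\ne0$ they follow from Proposition~\ref{pr:A}, since $B+\ell\le2r$.

If $s\in\partial f(q)$, then Lemma~\ref{le:convex}(i) gives $f(p)\ge f(q)+\langle s,\log_qp\rangle+\frac\sigma2r^2$. By the first inequality in \eqref{eq:cubic}, $s$ belongs to the right-hand side of \eqref{eq:main}. Conversely, if $s$ belongs to that set, the second inequality in \eqref{eq:cubic} gives $f(\exp_qy)\ge f(q)+\langle s,y\rangle-O(\|y\|^3)$. By Lemma~\ref{le:convex}(i), $s\in\partial f(q)$.
\end{proof}

\begin{remark}
By \eqref{eq:close}, letting $\eps\to0$ in \eqref{eq:main} recovers the support inequality of \cite{FGLNZ}. For each fixed $\eps>0$, the error \eqref{eq:cubic} is $O(r^3)$. By Lemma~\ref{le:S}, the error of the Busemann support has exact order $r^2$ in every direction that spans a negatively curved plane with $s$.
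\end{remark}

\subsection{Optimality of the supports}
We return to the notation of Section~\ref{sec:sliding}. Let $\mathcal U_{q,v}$ be the set of convex functions $u\colon\M\to\R$ with $u(q)=0$ and $u+\ell\ge0$. The \emph{least error at radius $\rho$} is
\[
\delta_{q,v}(\rho):=\inf_{u\in\mathcal U_{q,v}}\ \max_{\Ball[q,\rho]}(u+\ell).
\]
This class accounts even for supports tailored to one function. Indeed, let $f$ be differentiable at $q$ with gradient $v$, and let $m\le f-f(q)$ be finite and concave with $m(q)=0$. Then $m(\exp_qy)\le m(\exp_q(\tau y))/\tau\le\langle v,y\rangle+o(1)$ as $\tau\downarrow0$, so $-m\in\mathcal U_{q,v}$.

\begin{theorem}\label{th:lower}
\begin{enumerate}[(i)]
\item If $v$ lies in a plane of curvature $-\kappa_0<0$, then $\liminf_{\rho\downarrow0}\delta_{q,v}(\rho)/\rho^3\ge\kappa_0/16$.
\item If $\dim\M\ge2$ and $K\le-\kappa_0<0$ on $\M$, then
\[
\delta_{q,v}(\rho)\ge\frac{\kappa_0\rho^3}{8(1+\kappa_0\rho^2)},\qquad\forall\rho>0.
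\]
\end{enumerate}
Consequently, on $\mathbb H^n_\kappa$ with $n\geq2$ and the constant profile $\kappa$, the maximal error of $A^1_{q,v}$ on $\Ball[q,\rho]$ is at most $27\,\delta_{q,v}(\rho)$ for every $\rho>0$.
\end{theorem}
\begin{proof}
Take a unit vector $w\perp v$ and the acute angle $\theta$ with $\cos\theta=1/\sqrt3$. Let $p_\pm=\exp_q\bigl(\rho(\cos\theta\,v\pm\sin\theta\,w)\bigr)$, let $z$ be the midpoint of $p_+$ and $p_-$, and put $b=\frac12d(p_+,p_-)$. Every $u\in\mathcal U_{q,v}$ satisfies $\max_\pm u(p_\pm)\ge u(z)\ge-d(q,z)$. Since $\ell(p_\pm)=\rho\cos\theta$, we get
\begin{equation}\label{eq:mid}
\delta_{q,v}(\rho)\ge\rho\cos\theta-d(q,z).
\end{equation}

(i) Choose $w$ with $K(v,w)=-\kappa_0$. The classical expansion
\[
d^2(\exp_qx,\exp_qy)=\|x-y\|^2-\tfrac13\langle R(x,y)y,x\rangle+O\bigl((\|x\|+\|y\|)^5\bigr)
\]
gives $b^2=\rho^2\sin^2\theta+\frac13\kappa_0\rho^4\sin^2\theta\cos^2\theta+O(\rho^5)$. As $\frac12r^2$ is $1$-strongly convex, $d^2(q,z)\le\rho^2-b^2$. The right-hand side of \eqref{eq:mid} is therefore at least
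\[
\tfrac16\kappa_0\rho^3\sin^2\theta\cos\theta-O(\rho^4)=\frac{\kappa_0\rho^3}{9\sqrt3}-O(\rho^4),
\]
and $9\sqrt3<16$.

(ii) After rescaling, we may assume that $\kappa_0=1$. Then $\M$ is a CAT$(-1)$ space \cite[Chapter~II.1]{BH}. Comparison of hinges and of medians gives $\sinh b\ge\sin\theta\sinh\rho$ and $\cosh d(q,z)\cosh b\le\cosh\rho$, with equalities in the hyperbolic plane. Thus $d(q,z)$ is at most its value in that plane, which is $\operatorname{artanh}(\cos\theta\tanh\rho)$. The derivative of this value in $\rho$ is $\cos\theta/(1+\sin^2\theta\sinh^2\rho)$. By \eqref{eq:mid} and $\sinh\tau\ge\tau$,
\[
\delta_{q,v}(\rho)\ge\cos\theta\int_0^\rho\frac{\sin^2\theta\sinh^2\tau}{1+\sin^2\theta\sinh^2\tau}\,d\tau
\ge\frac{2}{3\sqrt3}\int_0^\rho\frac{\tau^2\,d\tau}{1+\rho^2}\ge\frac{\rho^3}{8(1+\rho^2)} .
\]

The last assertion follows from (ii), \eqref{eq:cubic} and $\min\{\kappa\rho^3/3,\,3\rho\}\le\frac{10}3\,\kappa\rho^3/(1+\kappa\rho^2)$.
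\end{proof}

One might hope for a concave support that improves on the Busemann support somewhere and is nowhere worse. The next proposition rules this out. Its case $\eps=0$ is a variant of the classical description of Busemann functions as the convex functions with unit gradient; see \cite[Section~3]{BGS}.

\begin{proposition}\label{pr:rigid}
Let $\eps\ge0$, and let $u\colon\M\to\R$ be convex with $u(q)=0$ and $\limsup_{r\to\infty}(u-B)/r\le\eps$. Then $|u-B|\le\sqrt{\eps(4+\eps)}\;r$. In particular, $u\le B+o(r)$ as $r\to\infty$ implies $u=B$.
\end{proposition}
\begin{proof}
By Lemma~\ref{le:convex}(iii), $u$ is $(1+\eps)$-Lipschitz, hence differentiable at almost every $p$. At such a point, let $c(\tau)=\exp_p(-\tau\grad B(p))$. Convexity and \ref{F4} give
\[
-\langle\grad u(p),\grad B(p)\rangle\le\lim_{\tau\to\infty}u(c(\tau))/\tau\le-1+\eps .
\]
Therefore $\|\grad(u-B)\|^2\le(1+\eps)^2-2(1-\eps)+1=\eps(4+\eps)$ almost everywhere. Since $u-B$ is Lipschitz and vanishes at $q$, the claim follows.
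\end{proof}

Thus any gain over the Busemann support forces a loss of linear growth at infinity, and \eqref{eq:close} says that the slope of this loss can be as small as we wish.

The bound \eqref{eq:cubic} uses all the curvature near $q$, although a particular $v$ may not feel it. For instance, $\ell$ is already affine when $v$ is tangent to a Euclidean factor of $\M$. We close the section with a support that adapts to the given data. It is obtained by gluing convex functions across scales, a familiar device in metric geometry; see, for example, \cite{Nepechiy}.

\begin{theorem}\label{th:instance}
For every Hadamard manifold $\M$, every $q\in\M$ and every unit vector $v\in T_q\M$, there is $u\in\mathcal U_{q,v}$ such that
\[
u(p)+\ell(p)\le2\,\delta_{q,v}\bigl(4d(p,q)\bigr),\qquad\forall p\in\M.
\]
\end{theorem}
\begin{proof}
For $u\in\mathcal U_{q,v}$, the function $u+\ell$ is convex along geodesics through $q$ and vanishes at $q$. Hence
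\begin{equation}\label{eq:radial}
u+\ell\le\frac r\rho\max_{\Ball[q,\rho]}(u+\ell)\qquad\text{on }\Ball[q,\rho].
\end{equation}
It follows that $\zeta(\rho):=\delta_{q,v}(\rho)/\rho$ is nondecreasing. We have $\zeta\le2$ because $B\in\mathcal U_{q,v}$, and $\zeta(0+)=0$ by Proposition~\ref{pr:A}.

For $j\in\mathbb Z$, let $\rho_j=\sup\{\rho:\zeta(\rho)\le2^j\}\in(0,\infty]$. By \eqref{eq:radial}, there are functions $u^{(n)}\in\mathcal U_{q,v}$ with $u^{(n)}+\ell\le(2^j+1/n)r$ on balls that increase to $\Ball(q,\rho_j)$. Their pointwise upper limit $u_j$ is convex on this ball and satisfies
\begin{equation}\label{eq:uj}
0\le u_j+\ell\le2^jr\qquad\text{on }\Ball(q,\rho_j).
\end{equation}
If every $\rho_j$ is infinite, then $-\ell=\lim_{j\to-\infty}u_j$ is convex, and we take $u=-\ell$. Otherwise, let $j_0$ be the least index with $\rho_{j_0}=\infty$. For $j\le j_0$ define
\[
U_j:=u_j+\sum_{i<j}2^i(3r-\rho_i),\qquad u(p):=\sup\{U_j(p):~j\le j_0,\ \rho_j>r(p)\}.
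\]
The series converges, and $U_j$ is convex on $\Ball(q,\rho_j)$.

We first bound $u$. Let $r>0$. If $\rho_i<4r$, then $2^i<\zeta(4r)$. So \eqref{eq:uj} and $2^j=\sum_{i<j}2^i$ give
\[
U_j+\ell\le\sum_{i<j}2^i(4r-\rho_i)\le4r\sum_{i:\,\rho_i<4r}2^i\le8r\,\zeta(4r)=2\,\delta_{q,v}(4r).
\]
Also $U_j(q)\le0$. For the lower bound, if there is a least $j$ with $\rho_j>r(p)$, then all terms of its series are nonnegative, and $U_j(p)\ge-\ell(p)$. If there is none, then $U_j(p)\to-\ell(p)$ as $j\to-\infty$. Thus $0\le u+\ell\le2\delta_{q,v}(4r)$ on $\M$. In particular, $u(q)=0$ and $u$ is continuous at $q$.

It remains to prove convexity. If $r<\rho_j\le2r$, then $j<j_0$, and \eqref{eq:uj} gives
\[
U_{j+1}-U_j\ge-2^jr+2^j(3r-\rho_j)\ge0 .
\]
The supremum defining $u$ is therefore unchanged if it is restricted to the indices with $\rho_j>2r$. Fix $r_0>0$. On the region $\frac34r_0<r<\frac32r_0$, the fixed index set $\{j\le j_0:\rho_j>\frac32r_0\}$ lies between the restricted and the full index sets. Hence, on each ball in this region, $u$ is the supremum of a fixed family of convex functions. So $u$ is locally convex, and thus continuous, on $\M\setminus\{q\}$. Along any geodesic, $u$ is then touched from below near each point by an affine function, which at $q$ is given by $-\ell$. Lemma~\ref{le:convex}(ii) completes the proof.
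\end{proof}

Since $\delta_{q,v}(\rho)=O(\rho^3)$, the proof of Theorem~\ref{th:main} shows that these functions can also be used in \eqref{eq:main}.

\section{The sliding DC algorithm for DC optimization}\label{sec:dc}
We apply Theorem~\ref{th:main} to the minimization of $\phi=g-h$ on $\M$, where $\phi=+\infty$ outside $\dom g$. As in \cite{Bergmann,FGLNZ}, a point $p$ is \emph{critical} if $\partial g(p)\cap\partial h(p)\neq\varnothing$. Our assumptions are the following:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $g\colon\M\to\overline\R$ is proper, lower semicontinuous and $\sigma$-strongly convex with $\sigma>0$;
\item\label{A2} $h\colon\M\to\overline\R$ is convex, $\dom g\subset\inte\dom h$, and $\phi_{\inf}:=\inf\phi>-\infty$;
\item\label{A3} a profile $\kappa_q$ is chosen at each $q$, and $q\mapsto\kappa_q(t)$ is bounded on compact sets for each $t$.
\end{enumerate}
Assumption \ref{A3} places no restriction on $\M$, since the smallest profiles satisfy it.

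\subsection{The sliding DC algorithm}
The method follows the scheme of \cite{FGLNZ}, with the new support in the subproblem. If we set $A^0_{q,s}:=B_{q,s}$, the same steps with $\eps=0$ define B-DCA.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Choose $\eps\in(0,1]$ and $p_0\in\dom g$, and let $k=0$.
\item[Step 1.] Choose $s_k\in\partial h(p_k)$ and compute
\[
p_{k+1}=\argmin_{p\in\M}\Phi_k(p),\qquad \Phi_k(p):=g(p)-h(p_k)+\|s_k\|A^\eps_{p_k,s_k}(p).
\]
\item[Step 2.] Stop if $p_{k+1}=p_k$. If not, increase $k$ by one and repeat Step~1.
\end{description}
\caption{Sliding difference-of-convex algorithm (S-DCA)}
\label{alg}
\end{footnotesize}
\end{algorithm}

By Theorem~\ref{th:main}, $\Phi_k$ is proper, lower semicontinuous and $\sigma$-strongly convex. Such a function has a unique minimizer \cite[Section~2.2]{Bacak}, which here lies in $\dom g$. So the algorithm is well defined. If it stops, then $g\ge g(p_k)-\|s_k\|A^\eps_{p_k,s_k}$. In that case \eqref{eq:main}, applied with modulus zero, gives $s_k\in\partial g(p_k)$, and $p_k$ is critical.

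\subsection{Convergence analysis}
We first check that S-DCA has global guarantees of the same form as those of B-DCA. The argument follows \cite{FGLNZ}, with \eqref{eq:cubic} replacing the continuous dependence of the support on $(q,s)$.

\begin{proposition}\label{pr:global}
An infinite sequence generated by Algorithm~\ref{alg} satisfies
\[
\phi(p_{k+1})\le\phi(p_k)-\frac\sigma2d^2(p_k,p_{k+1}),\qquad
\min_{0\le k\le N}d^2(p_k,p_{k+1})\le\frac{2(\phi(p_0)-\phi_{\inf})}{\sigma(N+1)} .
\]
Each of its cluster points in $\inte\dom h$ is critical.
\end{proposition}
\begin{proof}
By \eqref{eq:main}, $\Phi_k\ge\phi$, with equality at $p_k$. Lemma~\ref{le:convex}(i) gives $\Phi_k(p_k)\ge\Phi_k(p_{k+1})+\frac\sigma2d^2(p_k,p_{k+1})$, and the first inequality follows. Summing it yields the second one and shows that $d(p_k,p_{k+1})\to0$.

Let $p_k\to\bar p\in\inte\dom h$ along a subsequence. Passing to a further subsequence, we have $s_k\to\bar s\in\partial h(\bar p)$. Lower semicontinuity gives $g(\bar p)\le\phi(p_0)+h(\bar p)<\infty$. By \eqref{eq:cubic}, \ref{A3} and the minimality of $p_{k+1}$, there is a constant $C$ such that, along the subsequence,
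\[
g(p)-\langle s_k,\log_{p_k}p\rangle+Cd^3(p,p_k)\ge g(p_{k+1})-\|s_k\|\,d(p_k,p_{k+1}),\qquad\forall p\in\Ball[\bar p,1].
\]
In the limit, $g(p)\ge g(\bar p)+\langle\bar s,\log_{\bar p}p\rangle-Cd^3(p,\bar p)$ on this ball. Lemma~\ref{le:convex}(i) gives $\bar s\in\partial g(\bar p)$.
\end{proof}

The order of the support becomes visible in the local rate. Where $h$ is differentiable, let $\mathcal T_\eps(q)$ denote the iterate that follows $q$, for $\eps\in[0,1]$.

\begin{theorem}\label{th:local}
Let $g$ and $h$ be $C^2$ near a critical point $p^*$. Put $G=\Hess g(p^*)$, $H=\Hess h(p^*)$ and $S=S_{p^*,\grad h(p^*)}$. Then each $\mathcal T_\eps$ fixes $p^*$ and is differentiable there, with
\[
D\mathcal T_\eps(p^*)=G^{-1}H\quad\text{for }0<\eps\le1,\qquad\qquad D\mathcal T_0(p^*)=(G+S)^{-1}(H+S).
\]
If $\Hess\phi(p^*)$ is positive definite, the spectral radii of these two operators satisfy
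\begin{equation}\label{eq:rates}
\lambda:=\max_{w\ne0}\frac{\langle Hw,w\rangle}{\langle Gw,w\rangle}\ \le\
\lambda_B:=\max_{w\ne0}\frac{\langle(H+S)w,w\rangle}{\langle(G+S)w,w\rangle}<1 .
\end{equation}
In this case, S-DCA started near $p^*$ converges to $p^*$, with $\limsup_k d(p_k,p^*)^{1/k}\le\lambda$.
\end{theorem}
\begin{proof}
Since $\grad h(p^*)\in\partial g(p^*)$, \eqref{eq:main} and \eqref{eq:source} show that $\mathcal T_\eps(p^*)=p^*$. Let $S_0=S$, and let $S_\eps=0$ for $\eps>0$. Write $q=\exp_{p^*}x$, $p=\exp_{p^*}y$ and $s=\grad h(q)$. The objective of the subproblem at $q$ is
\[
\Phi(p)=\phi(p)+\bigl[h(p)-h(q)-\langle s,\log_qp\rangle\bigr]+\bigl[\|s\|A^\eps_{q,s}(p)+\langle s,\log_qp\rangle\bigr].
\]
In normal coordinates at $p^*$, the vector $\log_qp$ equals $y-x+O(\|x\|^2+\|y\|^2)$. We apply Taylor's formula to the first two terms. For the third we use \eqref{eq:cubic} and \ref{A3} if $\eps>0$, and Lemma~\ref{le:S} if $\eps=0$. This gives
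\[
\Phi(p)=\phi(p^*)+\tfrac12\langle(G-H)y,y\rangle+\tfrac12\langle(H+S_\eps)(y-x),y-x\rangle+o(\|x\|^2+\|y\|^2).
\]
As a function of $y$, the quadratic part has Hessian $G+S_\eps\succeq\sigma{\rm I}$ and minimizer $y_x=(G+S_\eps)^{-1}(H+S_\eps)x$. Fix $a>0$. On the sphere $\|y-y_x\|=a\|x\|$, the function $\Phi$ exceeds its value at $y_x$ by at least $\frac\sigma2a^2\|x\|^2-o(\|x\|^2)$. For small $x\neq0$, it therefore has a local minimizer inside this sphere. By convexity, that point is $\mathcal T_\eps(q)$. As $a$ is arbitrary, $\log_{p^*}\mathcal T_\eps(q)=y_x+o(\|x\|)$.

The map $x\mapsto y_x$ is self-adjoint and positive semidefinite for the inner product $\langle(G+S_\eps)\cdot,\cdot\rangle$. Its spectral radius thus equals its operator norm for that inner product, which is the corresponding maximum in \eqref{eq:rates}. The inequalities in \eqref{eq:rates} follow from $0\preceq H\prec G$ and $S\succeq0$. Finally, let $\eps>0$ and $\lambda'\in(\lambda,1)$. In the norm $\langle G\cdot,\cdot\rangle^{1/2}$, the length of $\log_{p^*}\mathcal T_\eps(q)$ is at most $\lambda'$ times that of $\log_{p^*}q$ for all $q$ near $p^*$. This proves the last assertion.
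\end{proof}

The operator $G^{-1}H$ is also the linearization of the Euclidean iteration $\nabla g(x_{k+1})=\nabla h(x_k)$. In particular, S-DCA converges superlinearly when $H=0$. For B-DCA, taking $q$ along a leading eigenvector shows that no norm gives a local contraction factor below $\lambda_B$. The gap between the two rates can be arbitrarily large.

\begin{example}
Let $a>1$. In $\mathbb H^2_1$, take a complete geodesic $\Gamma$ and a point $p^*$ with $\tanh d(p^*,\Gamma)=1/a$. The functions
\[
h=\tfrac12d^2(\cdot,p^*)+a\,d(\cdot,\Gamma),\qquad g=h+\tfrac12d^2(\cdot,p^*)
\]
are strongly convex, and smooth near $p^*$. The Hessian of $d(\cdot,\Gamma)$ has the eigenvalue $0$ along its gradient and $\tanh d(\cdot,\Gamma)$ across it. Also $\|\grad h(p^*)\|=a$. Hence $H={\rm Diag}(1,2)$, $G={\rm Diag}(2,3)$ and $S={\rm Diag}(0,a)$, so that
\[
\lambda=\frac23,\qquad \lambda_B=\frac{a+2}{a+3}.
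\]
The ratio $\ln\lambda/\ln\lambda_B$, which compares the asymptotic numbers of iterations per digit of accuracy, tends to infinity with $a$.
\end{example}

\section{Conclusions}\label{sec:concl}
On every Hadamard manifold, the subdifferential is characterized by explicit concave supports with cubic error, and negative curvature prevents any higher order. For DC optimization, convex subproblems are therefore compatible with the Euclidean local rate. The same supports apply to the Bregman distances proposed in \cite{FGLNZ}. For a convex $C^2$ function $\psi$ and $s=\grad\psi(q)$, Theorem~\ref{th:main} shows that $\psi(p)-\psi(q)+\|s\|A^\eps_{q,s}(p)$ is nonnegative and convex in $p$. Its quadratic term at $q$ is given by $\Hess\psi(q)$, whereas the Busemann version has $\Hess\psi(q)+S_{q,s}$.

Some questions remain open. We have not determined the best constant in the cubic bound on small hyperbolic balls, which lies between $1/8$ and $1/3$. Nor do we know whether the factor $1/\eps$ in \eqref{eq:cubic} is the best one compatible with \eqref{eq:close}. Finally, our comparison of the algorithms is local and counts outer iterations, and we have not compared running times.

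\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{le:S}]
Let $s=v$ be a unit vector. For fixed $t$, the function $F(p,t)$ in \eqref{eq:F} is smooth in $(q,v,p)$. At $p=q$ it has value $0$, gradient $-v$ and Hessian $S^t:=N_{\gamma(t)}(q)/t\succeq0$. For $t'\ge t$, Lemma~\ref{le:F} gives $0\le F(\cdot,t')-F(\cdot,t)\le r^2/(2t)$, and hence $0\preceq S^{t'}-S^t\preceq{\rm I}/t$. So $S^t$ increases, uniformly in $(q,v)$, to a continuous limit $S_{q,v}$. By \eqref{eq:sandwich} and Taylor's formula, for $(q,v)$ in a compact set and $\|y\|\le1$,
\[
\Bigl|B_{q,v}(\exp_qy)+\langle v,y\rangle-\tfrac12\langle S_{q,v}y,y\rangle\Bigr|\le\frac{\|y\|^2}{t}+C_t\|y\|^3,
\]
where $C_t$ depends only on $t$ and the compact set. Since $t$ is arbitrary, the expansion follows. It extends to all $s$ on setting $S_{q,s}=\|s\|S_{q,s/\|s\|}$ and $S_{q,0}=0$.

Suppose that $v$ and $y$ span a negatively curved plane. Apply \ref{F3} with $c_0(\tau)=\exp_q(\tau y)$ and $c_1\equiv\gamma(1)$. The term $-\langle R(J,\eta')\eta',J\rangle$ is positive near $q$, so $\mathcal E''(0)>\|y\|^2$. This means that $\langle S^1y,y\rangle>0$, and $S_{q,v}\succeq S^1$. On $\mathbb H^n_\kappa$, \ref{F2} shows that $S^tv=0$ and that $S^t$ acts on $v^\perp$ as multiplication by $\sqrt\kappa\coth(\sqrt\kappa\,t)-1/t$, which tends to $\sqrt\kappa$.
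\end{proof}

\end{document}
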